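\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sol}{\mathfrak{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}

\title{Convergence of Bayesian distributionally robust variational
inequalities: a short proof and a joint limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ma, Chen and Chen for
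regularized Bayesian distributionally robust variational inequalities (DRVIs)
over a finite mixture family. One lower bound on the observed information
controls both the center and the radius of the data-driven ambiguity set. One
passage to the limit in the defining inequalities then yields the convergence
of the solution sets. Beyond calculus and compactness, the argument uses only
the strong law of large numbers for bounded variables. It needs no Lipschitz
continuity, no integrable envelope for the log-density and no condition on the
prior, and it lets the sample size and the regularization parameter tend to
their limits jointly.

\medskip
\noindent\textbf{Keywords:} variational inequality; distributional robustness;
mixture weights; regularization; almost sure convergence
\end{abstract}

\section{Introduction}

Consider a nonempty compact convex set $\X\subseteq\R^d$ with normal cone
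mapping $\mathcal N_\X$, and a random vector $\xi$ with values in
$\Xi\subseteq\R^m$. Given $\Phi:\X\times\Xi\to\R^d$, a stochastic variational
inequality asks for $x\in\X$ with $0\in\E[\Phi(x,\xi)]+\mathcal N_\X(x)$. In
the distributionally robust variational inequality (DRVI) of Sun, Shapiro and
Chen \cite{SSC}, the expectation is taken under a distribution that maximizes
the mean of a loss $\varphi(x,\xi)$ over an ambiguity set.

Ma, Chen and Chen \cite{MCC} combine this model with Bayesian ambiguity sets of
the kind studied in \cite{Gupta}. They fix distributions $Q_1,\ldots,Q_n$ and
consider the mixtures $P_\theta=\sum_j\theta_jQ_j$, with $\theta$ in the
simplex $\Theta:=\{\theta\in\R^n_+\mid e^\top\theta=1\}$,
$e:=(1,\ldots,1)^\top$. Write
\[
K(a,r):=\{\theta\in\Theta\mid\|\theta-a\|_\infty\le r\},
\qquad a\in\Theta,\ r\ge0,
\]
and let $\|\cdot\|$ be the Euclidean norm. Their problems are instances of the
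following system in $(x,\theta)$, where $\lambda\ge0$:
\begin{equation}\label{B}\tag{$\mathrm B^\lambda_{a,r}$}
\begin{aligned}
0&\in\sum_{j=1}^n\theta_j\E_{Q_j}[\Phi(x,\xi)]+\mathcal N_\X(x),\\
\theta&\in\argmax_{u\in K(a,r)}\ \sum_{j=1}^nu_j\E_{Q_j}[\varphi(x,\xi)]
-\lambda\|u\|^2 .
\end{aligned}
\end{equation}
The true problem has $(a,r,\lambda)=(\theta^c,r^c,0)$, where $\theta^c$ is the
unknown weight vector and $r^c\ge0$ is prescribed. The regularized data-driven
problem has $\lambda>0$, with a center $\hat\theta_N$ and a radius $\hat r_N$
computed from $N$ observations. The main convergence theorem of that paper,
\cite[Theorem 5]{MCC}, states that the data-driven solutions almost surely
approach the true solution set when first $\lambda\downarrow0$ and then
$N\to\infty$.

The proof in \cite{MCC}, which is the only one we know of, works through the
optimal value of the lower-level problem. It takes statistical consistency from
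\cite{SZL} (Lemma 1 of \cite{MCC}) and deduces Hausdorff convergence of the
ambiguity sets (Theorem 1). It then estimates the Hausdorff distance between
two ambiguity sets to show that the optimal value is Lipschitz (Lemma 2), and
proves uniform convergence of the regularized optimal value (Lemma 4). Two
subsequence arguments, one for each limit (Theorems 3 and 4), are finally
joined by the triangle inequality. This note contributes the following.

\begin{itemize}
\item \textbf{Simplification}. We replace this chain by two short lemmas, both
proved in full. Lemma~\ref{lem-stat} obtains $\hat\theta_N\to\theta^c$ and
$\hat r_N\to r^c$ from a single matrix inequality, with no posterior
asymptotics and no uniform law of large numbers. Lemma~\ref{lem-limit} tests
the lower-level inequality at a fixed point and passes to the limit. Neither
the optimal value function nor a distance between ambiguity sets appears.

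\item \textbf{Scope}. Theorem~\ref{thm-main} has weaker hypotheses than
\cite[Theorem 5]{MCC} and gives a joint limit in $(N,\lambda)$. The same two
lemmas give convergence under vanishing data contamination, without the growth
conditions of \cite[Theorem 8]{MCC}.
\end{itemize}

The techniques are classical, and what we add is the direct route. Convexity as
a shortcut to consistency is the theme of Hjort and Pollard \cite{HP}, and
Dalalyan and Sebbar \cite{DS} use the strong convexity of $-\log$ on bounded
intervals to study maximum likelihood estimates of mixture weights.
Lemma~\ref{lem-limit} is a closed-graph statement in the tradition of Berge's
maximum theorem \cite{Berge}. Its subsequence scheme is the one used in
\cite[Theorems 3 and 4]{MCC}, and testing at strictly feasible points is the
usual Slater-point device of parametric optimization; see Hogan \cite{Hogan}. A
contraction toward the center also underlies the Hausdorff estimate in
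\cite[Lemma 2]{MCC}.

Section 2 fixes the notation and the hypotheses. Section 3 proves the
convergence theorem and explains how its iterated form must be read. Section 4
treats contaminated data, and Section 5 concludes.

\section{Model setup and assumptions}

\subsection{The data-driven ambiguity set}

Let $f_j$ be the density of $Q_j$ and put
$f(\xi|\theta):=\sum_j\theta_jf_j(\xi)$. The observations
$\xi^1,\xi^2,\ldots$ are i.i.d.\ with distribution $P_{\theta^c}$, and
``almost surely'' refers to their joint law. Let $\hat\theta_N$ be any
maximizer over $\Theta$ of the normalized log-likelihood
\[
\ell_N(\theta):=\frac1N\sum_{i=1}^N\log f(\xi^i|\theta),
\qquad \log0:=-\infty .
\]
A maximizer exists because the likelihood is continuous on $\Theta$. Fix
$\alpha\in(0,1)$, and let $z>0$ be the standard normal quantile of order
$1-\frac{\alpha}{2n}$. The radius constructed in
\cite[Section 2.1 and Theorem 1]{MCC} from the normal approximation of the
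posterior is
\begin{equation}\label{eq-radius}
\hat r_N:=r^c+\hat\delta_N,\qquad
\hat\delta_N:=z\max_j\sqrt{\Sigma_{N,jj}},\qquad
\Sigma_N:=\frac1N\bigl(-\nabla^2\ell_N(\hat\theta_N)\bigr)^{-1}.
\end{equation}

\begin{assumption}\label{ass-stat}
Every coordinate of $\theta^c$ is positive, and the Fisher information
$\mathcal I:=\E_{P_{\theta^c}}\bigl[\nabla_\theta\log f(\xi|\theta^c)\,
\nabla_\theta\log f(\xi|\theta^c)^\top\bigr]$ is nonsingular.
\end{assumption}

These are parts (i) and (iii) of \cite[Assumption 1]{MCC}. We do not need its
other parts, nor \cite[Assumption 2]{MCC}.

\subsection{Solution sets}

Let $F(x)$ be the $d\times n$ matrix with columns $\E_{Q_j}[\Phi(x,\xi)]$, and
let $g(x)\in\R^n$ have entries $\E_{Q_j}[\varphi(x,\xi)]$. By definition, a
pair $(x,\theta)\in\X\times K(a,r)$ solves \eqref{B} exactly when
\begin{align}
\langle F(x)\theta,y-x\rangle&\ge0
&&\text{for all }y\in\X,\label{eq-upper}\\
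\langle g(x),\theta\rangle-\lambda\|\theta\|^2
&\ge\langle g(x),u\rangle-\lambda\|u\|^2
&&\text{for all }u\in K(a,r).\label{eq-lower}
\end{align}
We write $\Sol^\lambda(a,r)$ for the set of $x$-components of such pairs, and
$\Sol(a,r):=\Sol^0(a,r)$. As in \cite{MCC}, sets are compared by the deviation
\[
\D(S_1,S_2):=\sup_{x\in S_1}\mathbf d(x,S_2),\qquad
\mathbf d(x,S):=\inf_{y\in S}\|x-y\|_\infty .
\]

\begin{assumption}\label{ass-cont}
The set $\X$ is nonempty, compact and convex, and $F$ and $g$ are continuous
on $\X$.
\end{assumption}

Compactness of $\X$ is in force throughout \cite[Section 3]{MCC}. Theorem 5 of
that paper also requires $F$ and $g$ to be Lipschitz.

\section{Existence and convergence of solutions}

We first check that the sets being compared are nonempty, and then prove the
convergence theorem.

\subsection{Existence of solutions for \eqref{B}}

The next statement is contained in \cite[Proposition 1]{MCC}. For completeness
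we recall the standard projection argument; see \cite[Chapter 2]{FP}.

\begin{proposition}
Under Assumption~\ref{ass-cont}, $\Sol^\lambda(a,r)\ne\emptyset$ for all
$a\in\Theta$ and $r,\lambda\ge0$.
\end{proposition}

\begin{proof}
The map
$(x,\theta)\mapsto\bigl(\mathrm{Proj}_\X(x-F(x)\theta),\,
\mathrm{Proj}_{K(a,r)}(\theta+g(x)-2\lambda\theta)\bigr)$
sends the nonempty compact convex set $\X\times K(a,r)$ continuously into
itself, so it has a fixed point by Brouwer's theorem. This point satisfies
\eqref{eq-upper} and $\langle g(x)-2\lambda\theta,u-\theta\rangle\le0$ for all
$u\in K(a,r)$. The latter implies \eqref{eq-lower} by concavity in $u$.
\end{proof}

\subsection{Convergence analysis}

We start with the statistical step. It rests on the fact that each component
density is bounded by a constant multiple of the true mixture density.

\begin{lemma}\label{lem-stat}
Suppose that Assumption~\ref{ass-stat} holds. Then, almost surely, $\Sigma_N$
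is well defined for all large $N$, and
$(\hat\theta_N,\hat r_N)\to(\theta^c,r^c)$.
\end{lemma}

\begin{proof}
Put $\mu:=\min_j\theta^c_j>0$ and
\[
w_i:=\nabla_\theta\log f(\xi^i|\theta^c)
=\frac{(f_1(\xi^i),\ldots,f_n(\xi^i))^\top}{f(\xi^i|\theta^c)},
\]
where the denominators are almost surely positive. Since
$\mu f_j\le f(\cdot|\theta^c)$, the entries of $w_i$ lie in $[0,1/\mu]$ and
have means $\int f_j=1$. Also $\E[w_iw_i^\top]=\mathcal I\succ0$. Choose $c>0$
with $\mu^2\mathcal I\succ cI_n$. By the strong law of large numbers, almost
surely
\[
\bar w_N:=\frac1N\sum_{i=1}^Nw_i\to e
\qquad\text{and}\qquad
\frac{\mu^2}N\sum_{i=1}^Nw_iw_i^\top\succeq cI_n\ \text{ for all large }N .
\]
Fix such a sample path and such an $N$. We have
$\ell_N(\theta)=\ell_N(\theta^c)+\frac1N\sum_i\log\langle w_i,\theta\rangle$.
The set of $\theta\in\Theta$ with all $\langle w_i,\theta\rangle>0$ is convex
and contains $\theta^c$ and $\hat\theta_N$. On this set
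$\langle w_i,\theta\rangle\le1/\mu$, and hence
\begin{equation}\label{eq-key}
-\nabla^2\ell_N(\theta)
=\frac1N\sum_{i=1}^N\frac{w_iw_i^\top}{\langle w_i,\theta\rangle^2}
\succeq cI_n .
\end{equation}
At $\theta=\hat\theta_N$, this shows that $\Sigma_N$ exists and that
$\hat\delta_N\le z/\sqrt{cN}\to0$. Next let $h:=\hat\theta_N-\theta^c$. Since
$\nabla\ell_N(\theta^c)=\bar w_N$ and $\langle e,h\rangle=0$, Taylor's formula
and \eqref{eq-key} give
\begin{equation}\label{eq-taylor}
0\le\ell_N(\hat\theta_N)-\ell_N(\theta^c)
\le\langle\bar w_N-e,h\rangle-\frac c2\|h\|^2 .
\end{equation}
Thus $\|h\|\le\frac2c\|\bar w_N-e\|\to0$.
\end{proof}

The second step is deterministic, and it moves all three parameters at once.

\begin{lemma}\label{lem-limit}
Suppose that Assumption~\ref{ass-cont} holds. If
$(a_k,r_k,\lambda_k)\to(a,r,\lambda)$ in $\Theta\times\R_+\times\R_+$, then
$\D\bigl(\Sol^{\lambda_k}(a_k,r_k),\Sol^\lambda(a,r)\bigr)\to0$.
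\end{lemma}

\begin{proof}
If not, then along a subsequence there are solutions $(x^k,\theta^k)$ for the
parameters $(a_k,r_k,\lambda_k)$ with
$\mathbf d(x^k,\Sol^\lambda(a,r))\ge\varepsilon>0$. By compactness we may
assume that $(x^k,\theta^k)\to(x,\theta)\in\X\times\Theta$. Letting
$k\to\infty$ in $\|\theta^k-a_k\|_\infty\le r_k$ and in
$\langle F(x^k)\theta^k,y-x^k\rangle\ge0$ gives $\theta\in K(a,r)$ and
\eqref{eq-upper}.

It remains to check \eqref{eq-lower}. This is trivial if $r=0$, because then
$K(a,r)=\{\theta\}$. If $r>0$, take $u\in K(a,r)$ and $t\in(0,1)$, and put
$u_t:=(1-t)a+tu\in\Theta$. Since $\|u_t-a\|_\infty<r$, we have
$u_t\in K(a_k,r_k)$ for all large $k$, and therefore
\[
\langle g(x^k),\theta^k\rangle-\lambda_k\|\theta^k\|^2
\ge\langle g(x^k),u_t\rangle-\lambda_k\|u_t\|^2 .
\]
Letting $k\to\infty$ and then $t\uparrow1$ gives \eqref{eq-lower}. Hence
$x\in\Sol^\lambda(a,r)$, which contradicts
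$\mathbf d(x^k,\Sol^\lambda(a,r))\ge\varepsilon$.
\end{proof}

The main theorem now follows. We abbreviate
$D_N(\lambda):=\D\bigl(\Sol^\lambda(\hat\theta_N,\hat r_N),
\Sol(\theta^c,r^c)\bigr)$.

\begin{theorem}\label{thm-main}
Suppose that Assumptions~\ref{ass-stat} and~\ref{ass-cont} hold. Then, almost
surely, for every $\varepsilon>0$ there are $N_0$ and $\lambda_0>0$ such that
\begin{equation}\label{eq-joint}
D_N(\lambda)\le\varepsilon
\qquad\text{for all }N\ge N_0\text{ and }0\le\lambda\le\lambda_0 .
\end{equation}
In particular, almost surely,
\begin{equation}\label{eq-iterated}
\lim_{N\to\infty}\ \limsup_{\lambda\downarrow0}\
\D\bigl(\Sol^\lambda(\hat\theta_N,\hat r_N),\Sol(\theta^c,r^c)\bigr)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a sample path on which the conclusion of Lemma~\ref{lem-stat} holds. If
\eqref{eq-joint} fails for some $\varepsilon>0$, there are $N_k\to\infty$ and
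$\lambda_k\to0$ with $D_{N_k}(\lambda_k)>\varepsilon$. This contradicts
Lemma~\ref{lem-limit}, because
$(\hat\theta_{N_k},\hat r_{N_k},\lambda_k)\to(\theta^c,r^c,0)$.
\end{proof}

\subsection{Comparison with the original statement}

The proof is now complete, and nothing in this subsection is used in it.
Theorem 3 of \cite{MCC} is the case $\lambda=0$ of \eqref{eq-joint}, and its
Theorem 4 is Lemma~\ref{lem-limit} with a constant center and radius. Its
Theorem 5 is \eqref{eq-iterated}, written there with an inner
$\lim_{\lambda\downarrow0}$. The two formulas coincide whenever the inner
limits exist, and the argument in \cite{MCC} likewise bounds the upper limit.
The next example shows that this reading is forced: under all the hypotheses of
\cite{MCC}, the inner limit can fail to exist for infinitely many $N$.

\begin{example}\label{ex}
On $\Xi=[0,2]$, let $\sigma=1$ on $[0,1)$ and $\sigma=-1$ on $[1,2]$. Take
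$f_1=(2+\sigma)/4$, $f_2=(2-\sigma)/4$, $\theta^c=(\frac12,\frac12)$, $r^c=0$
and the uniform prior. For $\theta=(\frac12+\tau,\frac12-\tau)\in\Theta$ we
have $f(\cdot|\theta)=(1+\tau\sigma)/2\in[\frac14,\frac34]$ and
$\E_{P_\theta}[\sigma]=\tau$. Simple random walk is recurrent, so almost surely
$\sum_{i\le N}\sigma(\xi^i)=0$ for infinitely many $N$. For each such $N$,
\[
\hat\theta_N=\theta^c,\qquad
-\nabla^2\ell_N(\hat\theta_N)=\mathcal I
=\frac14\begin{pmatrix}5&3\\3&5\end{pmatrix},\qquad
\hat r_N=\rho_N:=z\sqrt{\frac5{4N}} .
\]
Choose $b_l\downarrow0$ in $(0,1)\setminus\{\rho_1,\rho_2,\ldots\}$, and let
$C$ be the closure of $\{(b_l/k,b_l)\mid k,l=1,2,\ldots\}$. Taking the closure
adds only points whose first coordinate is $0$. For
$x=(s,v)\in\X:=[0,1]\times[-1,1]$, set
\[
\Phi(x,\xi):=\bigl(\mathbf d(x,C),\,v-\sigma(\xi)\bigr),\qquad
\varphi(x,\xi):=4s\,\sigma(\xi).
\]
Both are Lipschitz in $x$, and all hypotheses of \cite[Theorem 5]{MCC} hold.

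Condition \eqref{eq-upper} says that $v=\tau$, and that $s=0$ or $x\in C$.
Hence $\Sol(\theta^c,0)=\{(0,0)\}$. Now take $N$ as above with
$\rho_N\le\frac12$, and let $\lambda>0$. The lower level maximizes
$4s\tau-2\lambda\tau^2-\lambda/2$ over $|\tau|\le\rho_N$, so
$\tau=\min\{s/\lambda,\rho_N\}$. The only solution with $s=0$ is $(0,0)$. Since
$b_l\ne\rho_N$, the point $(b_l/k,b_l)$ is a solution exactly when
$b_l<\rho_N$ and $\lambda=1/k$. Therefore
$D_N(\lambda)=\max\{b_l\mid b_l<\rho_N\}>0$ if $1/\lambda$ is an integer, and
$D_N(\lambda)=0$ otherwise. So $D_N(\lambda)$ has no limit as
$\lambda\downarrow0$.
\end{example}

The normal approximation behind \eqref{eq-radius} can be set up under other
conventions. The following remarks show that the theorem is unaffected.

\begin{remark}
One may compute the information in $n-1$ free coordinates of the simplex. Let
the columns of $U$ form a basis of $e^\perp$. Since
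$\mathcal I\theta^c=\E[w_1]=e$, the kernel of $\mathcal I$ lies in $e^\perp$.
Hence $U^\top\mathcal IU$ is nonsingular if and only if $\mathcal I$ is. The
covariance becomes
$N^{-1}U\bigl(-U^\top\nabla^2\ell_N(\hat\theta_N)U\bigr)^{-1}U^\top$, which is
still $\preceq(cN)^{-1}I_n$ by \eqref{eq-key}.
\end{remark}

\begin{remark}
By the second inequality in \eqref{eq-taylor}, Lemma~\ref{lem-stat} holds for
any center $\hat\theta_N\in\Theta$ with
$\ell_N(\hat\theta_N)\ge\ell_N(\theta^c)-o(1)$. Suppose that the prior density
satisfies $0<c_1\le p\le c_2$, as in \cite[Assumption 2]{MCC}. Then a posterior
mode is such a center, with error at most $N^{-1}\log(c_2/c_1)$. So is the
posterior mean $\bar\theta_N$. Indeed, concavity of $\ell_N$ and nonnegativity
of the Kullback--Leibler divergence of the posterior from the prior give
\[
N\ell_N(\bar\theta_N)\ge\E_{\rm post}[N\ell_N]
\ge\log\int_\Theta\exp\bigl(N\ell_N(\theta)\bigr)p(\theta)\,d\theta .
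\]
The set $(1-\frac1N)\theta^c+\frac1N\Theta$ has prior mass at least
$(c_1/c_2)N^{1-n}$. For $N\ge2$, the likelihood on this set is at least
$(1-\frac1N)^N\ge\frac14$ times its value at $\theta^c$. The error is therefore
$O(N^{-1}\log N)$.
\end{remark}

\section{Stability of solution sets under contamination}

Suppose now that the observations are i.i.d.\ from $P_{\tilde\theta^c}$ for
some $\tilde\theta^c\in\Theta$, and let $(\tilde\theta_N,\tilde r_N)$ be
computed from them as in Section 2.1. The following corollary gives the
conclusion of \cite[Theorem 8]{MCC}, with the limit in $N$ taken first as in
the proof there. No growth condition is required.

\begin{corollary}
Suppose that Assumptions~\ref{ass-stat} and~\ref{ass-cont} hold, and fix
$\lambda\ge0$. For every $\varepsilon>0$ there is $\eta>0$ such that, if
$\|\tilde\theta^c-\theta^c\|_\infty<\eta$, then almost surely
\[
\limsup_{N\to\infty}\
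\D\bigl(\Sol^\lambda(\tilde\theta_N,\tilde r_N),
\Sol^\lambda(\theta^c,r^c)\bigr)\le\varepsilon .
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem-limit}, there is $\eta\in(0,\min_j\theta_j^c)$ such that
$\D(\Sol^\lambda(a,r),\Sol^\lambda(\theta^c,r^c))\le\varepsilon$ whenever
$\|a-\theta^c\|_\infty<\eta$ and $|r-r^c|<\eta$. With this choice,
$\tilde\theta^c$ has positive coordinates. At any $\theta\in\Theta$ with
positive coordinates, the Fisher information is the quadratic form
$v\mapsto\int(\sum_jv_jf_j)^2/f(\cdot|\theta)$, with $0/0:=0$. It is
nonsingular exactly when $f_1,\ldots,f_n$ are linearly independent in $L^1$.
Thus Assumption~\ref{ass-stat} also holds at $\tilde\theta^c$, and
Lemma~\ref{lem-stat} gives
$(\tilde\theta_N,\tilde r_N)\to(\tilde\theta^c,r^c)$ almost surely. The bound
above therefore applies to $(a,r)=(\tilde\theta_N,\tilde r_N)$ for all large
$N$.
\end{proof}

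\section{Concluding remarks}

The convergence of the regularized Bayesian DRVI comes down to two facts. The
log-likelihood of the mixture weights is eventually strongly concave, with a
modulus that does not depend on $N$, and the inequalities defining a solution
are preserved under limits of the parameters. By \eqref{eq-joint}, every rule
$\lambda_N\to0$ is consistent, even one that depends on the data. The argument
gives no rate for the solution sets, and we have not addressed the posterior
coverage statements or the quantitative bounds of \cite{MCC}.

\begin{thebibliography}{9}

\bibitem{Berge}
{\sc C. Berge}, {\em Topological Spaces}, Oliver and Boyd, Edinburgh, 1963.

\bibitem{DS}
{\sc A. S. Dalalyan and M. Sebbar}, {\em Optimal Kullback--Leibler aggregation
in mixture density estimation by maximum likelihood}, arXiv:1701.05009, 2017.

\bibitem{FP}
{\sc F. Facchinei and J.-S. Pang}, {\em Finite-Dimensional Variational
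Inequalities and Complementarity Problems}, Springer, New York, 2003.

\bibitem{Gupta}
{\sc V. Gupta}, {\em Near-optimal Bayesian ambiguity sets for distributionally
robust optimization}, Management Sci., 65 (2019), pp.~4242--4260.

\bibitem{HP}
{\sc N. L. Hjort and D. Pollard}, {\em Asymptotics for minimisers of convex
processes}, preprint, 1993; arXiv:1107.3806.

\bibitem{Hogan}
{\sc W. W. Hogan}, {\em Point-to-set maps in mathematical programming}, SIAM
Rev., 15 (1973), pp.~591--603.

\bibitem{MCC}
{\sc W. Ma, Z. Chen, and X. Chen}, {\em Bayesian distributionally robust
variational inequalities: regularization and quantification},
arXiv:2509.16537, 2025.

\bibitem{SZL}
{\sc A. Shapiro, E. Zhou, and Y. Lin}, {\em Bayesian distributionally robust
optimization}, SIAM J. Optim., 33 (2023), pp.~1279--1304.

\bibitem{SSC}
{\sc H. Sun, A. Shapiro, and X. Chen}, {\em Distributionally robust stochastic
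variational inequalities}, Math. Program., 200 (2023), pp.~279--317.

\end{thebibliography}
\end{document}
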